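\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}

\title{One Supermartingale for eTutor:\\ A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eTutor algorithm of Tekin and van der Schaar learns which teaching materials to show a student and when to give the final exam. Their main theorem bounds its average regret against a greedy oracle by $O(\log n/n)+\epsilon$. We give a short proof of all three parts of the theorem, with the original constants. The slot-by-slot analysis is replaced by one nonnegative supermartingale, which must reach $1$ before eTutor can exploit incorrectly. This also lowers the failure probability from $\epsilon$ to $\epsilon/Q^2$, where $Q$ is the number of materials. Read literally, the printed theorem is false, so what we prove is a corrected statement: ($i$) the gap must include the teaching cost, ($ii$) it must hold across histories that share an estimate, and ($iii$) the estimates must be updated as in the original text, not as in the original pseudocode. We give a counterexample for each point.
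\end{abstract}

\begin{IEEEkeywords}
Online learning, personalized education, regret bounds, supermartingales.
\end{IEEEkeywords}

\section{Introduction}

An automated tutor has to learn how to teach while it is teaching. After each response it either shows another material, at some cost, or gives the final exam, and only the exam tells it how well it has done. Tekin and van der Schaar \cite{eTutor} proposed eTutor for this task and compared it with a best-first (BF) benchmark that knows all the expected scores. Their Theorem~1 says that exploration contributes $O(\log n/n)$ to the average regret over $n$ students, and that with high probability exploitation contributes nothing.

The proof in \cite{eTutor} sorts the students into three families of sets indexed by the teaching slot. It defines an accuracy event for each slot, bounds its probability conditionally on the earlier events, and multiplies the bounds. A complete version of that argument would also have to handle the random sample sizes and the effect of the conditioning on the samples.

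Our proof needs none of these steps. Each student contributes to at most two sample means. We give a sample mean started by student $j$ the initial weight $\delta^2/j^2$, where $\delta$ is the confidence parameter of eTutor. Each new score multiplies the weight by a factor whose expectation is at most one. The initial weights have a small sum, whereas the first wrong decision requires some weight to reach one. A single application of Ville's inequality finishes the argument.

The statement in \cite{eTutor} has to be repaired before it can be proved. We change the definition of the gap and choose between two conflicting descriptions of the update rule; Section~\ref{sec:examples} shows that the theorem fails otherwise. We also fix two conventions: one material costs at most the maximum score, and a student's loss is charged to the step at which her course first departs from BF. Both are discussed after the proof.

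\subsection{Related Work}

We follow the arXiv text \cite{eTutor}, which also has a conference version \cite{ICASSP}, and we know of no different proof of its theorem. The split into exploration and exploitation regret, and the counting idea in part ($i$) below, come from \cite{eTutor}. For ordinary bandits they appear earlier in the DSEE policy of Vakili, Liu and Zhao \cite{DSEE}. Tekin and van der Schaar later studied episodic bandits \cite{eMAB}, where gains are net of costs and expected rewards depend on a known state. Our repair of the gap is in the spirit of that model. Their algorithm FeedBAL uses confidence bounds and observes the terminal rewards of all earlier steps, so its analysis does not cover eTutor. Table~\ref{tab:rel} compares the arguments.

Our tools are classical. Exponential supermartingales combined with Ville's inequality \cite{Ville} are treated systematically in \cite{Howard}. Taking a weighted sum of them is the method of mixtures \cite{Robbins}, and assigning weights on arrival is familiar from prediction with a growing set of experts \cite{MM}. Our contribution is to see that weighting each sample mean by its first student reduces the analysis of eTutor to one such sum.

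\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Analysis & Algorithm & Control of the failure probability\\ \hline
\cite{DSEE} & DSEE & Union bound over arms and times\\ \hline
\cite{eTutor} & eTutor & Union bounds in each slot, chain rule across slots\\ \hline
\cite{eMAB} & FeedBAL & Confidence bounds, union over steps, states and actions\\ \hline
This paper & eTutor & One supermartingale\\ \hline
\end{tabular}
\caption{Earlier analyses and ours.}\label{tab:rel}
\end{table}

\section{Formalism, Algorithm and Analysis}

We recall the model, the benchmark and the algorithm, marking the repairs, and then prove the bounds.

\subsection{Problem Definition}

Students $i=1,2,\ldots$ arrive one at a time, each with a context in a finite set $\mathcal X$. There are $Q\ge2$ materials (for $Q=1$ there is nothing to decide) and a finite set $\mathcal A$ of feedbacks. A \emph{history} $h=(x;q_1,a_1,\ldots,q_t,a_t)$ of length $|h|=t$ lists a context, distinct materials, and the feedbacks to them. We put $a_0=0$.

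Conditionally on everything that has happened so far, the feedback to a material $q$ shown at $h$ has a law that depends only on $(h,q)$. Likewise, the score of an exam given at $h$ has a law that depends only on $h$. Scores lie in $[0,1]$. Let $r_h$ be the expected score at $h$. Let $y_{h,q}$ be the expected score if $q$ is shown at $h$ and the exam follows whatever the feedback. Each material costs $c\in(0,1]$, so a course that ends at $h$ has \emph{value} $r_h-c|h|$.

\subsection{The Benchmark Tutor}

The \emph{options} at a history of length $t<Q$ are the unused materials and, if $t\ge1$, the exam. After $Q$ materials the exam is compulsory. The cost $c_o$ of an option $o$ is $c$ for a material and $0$ for the exam. Its \emph{gain} is
\[
g(h,q)=y_{h,q}-c,\qquad g(h,\mathrm{exam})=r_h .
\]
BF always takes an option $o^*(h)$ of largest gain. We keep Assumption~1 of \cite{eTutor}.

\begin{assumption}\label{ass}
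Along a sequence of materials shown by BF, the unused material that maximizes $y_{h,q}$ does not depend on the feedbacks in $h$.
\end{assumption}

Hence in context $x$, BF always shows a prefix of its longest sequence $\boldsymbol q^*_x$. Call a history of length $t<Q$ \emph{regular} if its materials form a prefix of $\boldsymbol q^*_x$, and call $(x,t,a_t)$ its \emph{state}. We define the gap as
\begin{equation}\label{eq:gap}
\Delta=\min\big\{g(h,o^*(h))-g(h',o):\ h,h'\text{ regular with the same state},\ o\ne o^*(h)\big\}.
\end{equation}
The gap $\Delta_{\min}$ of \cite{eTutor} omits $c$ and takes only $h'=h$. The proof there, however, treats regular histories with the same state as having the same expected scores. When they do, (\ref{eq:gap}) is just the smallest difference between the best and second best gains. We do not need them to be equal; we need only $\Delta>0$.

If $\Delta>0$, then $o^*$ is constant on each state $\sigma$, since otherwise two best gains would each exceed the other. Let $\theta_\sigma$ be the smallest gain of $o^*$ on $\sigma$, minus $\Delta/2$. Every regular $h$ with state $\sigma$ then satisfies
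\begin{equation}\label{eq:sep}
g(h,o^*)\ge\theta_\sigma+\Delta/2,\qquad g(h,o)\le\theta_\sigma-\Delta/2\quad(o\ne o^*).
\end{equation}

To compare a tutor with BF, run both on student $i$, with the same feedbacks for as long as their choices agree. Let $\ell_i$ be the value of BF's course minus the value of the tutor's course. The average regret is $R(n)=\frac1n\sum_{i\le n}\E[\ell_i]$.

\subsection{eTutor}

eTutor stores scores in lists, which we call \emph{cells}. At $h=(x;q_1,a_1,\ldots,q_t,a_t)$, the exam uses the \emph{exam cell} $(x,t,q_t,a_t)$, and a material $q$ uses the \emph{material cell} $(x,a_t,t+1,q)$. The means of these cells are the estimates $\hat r$ and $\hat y$ of \cite{eTutor}. Given parameters $D$ and $\delta$, a cell is \emph{short} for student $i$ if it holds fewer than $D\log(i/\delta)$ scores. At each history of length less than $Q$, eTutor follows the first rule that applies.
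\begin{enumerate}
\item \emph{Explore the exam.} If the exam is an option and its cell is short, give the exam.
\item \emph{Explore a material.} If some unused materials have short cells, show a random one of them, give the exam whatever the feedback, and store the score in that material cell.
\item \emph{Exploit.} Take an option $o$ that maximizes the mean of its cell minus $c_o$.
\end{enumerate}
In addition, each score is stored in the exam cell of the history at which the exam is taken. Thus \emph{each student adds to at most two cells}.

Material cells are updated only under rule~2, as in the step-by-step description in \cite[Sec.~II-C]{eTutor}. The pseudocode of \cite{eTutor} updates them after every exam, which biases them (Example~\ref{ex:update}).\footnote{We read $D\log i$ in line 15 of that pseudocode and $t^*=t-1$ in line 19 as misprints for $D\log(i/\delta)$ and $t^*=t$, in agreement with the accompanying text. Our proof holds whether or not the scores of students who never explore are stored in exam cells.}

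A cell is \emph{regular} if it is used at a regular history. Regular cells correspond one-to-one to pairs of a state and an option at that state.

\subsection{Regret and Confidence Bounds for eTutor}

A \emph{mistake} is an exploitation step, at a regular history, that does not choose $o^*$. Exploration ends a course, so a student who suffers no mistake follows BF until she explores or finishes. Let $R_s(n)$ be the part of $\frac1n\sum_{i\le n}\ell_i$ that comes from students who suffer a mistake. Let $R_e(n)$ be the rest, which is due to exploration. Then $R(n)=\E[R_e(n)]+\E[R_s(n)]$.

We use two standard facts.
\begin{itemize}
\item \emph{Hoeffding's lemma} \cite{Hoeffding}: if $Z$ takes values in an interval of length $1$, then $\E[e^{\lambda Z}]\le e^{\lambda\E[Z]+\lambda^2/8}$ for all real $\lambda$.
\item \emph{Ville's inequality} \cite{Ville}: a nonnegative supermartingale $(W_i)_{i\ge0}$ satisfies $\Prob(\exists i:W_i\ge1)\le\E[W_0]$.
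\end{itemize}

\begin{theorem}\label{thm}
Suppose that Assumption~\ref{ass} holds, $\Delta>0$ and $0<\epsilon\le1$. Run eTutor with $D=4/\Delta^2$ and $\delta=\sqrt\epsilon/(Q\sqrt{2\beta})$, where $\beta=\sum_{j\ge1}1/j^2$. Then:\\
($i$) $R_e(n)\le2|\mathcal X||\mathcal A|Q^2D\log(n/\delta)/n$ for all $n$, with probability $1$.\\
($ii$) $R_s(n)=0$ for all $n$, with probability at least $1-\epsilon/Q^2\ge1-\epsilon$.\\
($iii$) $R(n)\le2|\mathcal X||\mathcal A|Q^2D\log(n/\delta)/n+\epsilon$ for all $n$.
\end{theorem}

\begin{IEEEproof}
We begin with ($ii$). Let $\mathcal F_i$ be generated by eTutor's interactions with the first $i$ students, and let $Y_i$ be the score of student $i$. For a regular cell $k$ with state $\sigma$ and option $o$, put
\[
Z_{i,k}=\pm(Y_i-c_o-\theta_\sigma),\qquad f_{i,k}=\exp(2\Delta Z_{i,k}+\Delta^2/2),
\]
with the minus sign if and only if $o=o^*$. Let $I_{i,k}$ be the indicator that $Y_i$ is stored in $k$ and that none of the students $1,\ldots,i$ suffers a mistake.

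For a material cell, the event $I_{i,k}=1$ is settled when rule~2 picks the material, before the feedback. For an exam cell, it is settled when the exam begins. At that moment the history $h$ is regular with state $\sigma$. Indeed, its exploited materials are those of BF, and if it ends with an explored material, that material is named in the regular exam cell $k$. So $Y_i-c_o$ has conditional mean $g(h,o)$, and by (\ref{eq:sep}) $Z_{i,k}$ has conditional mean at most $-\Delta/2$. Hoeffding's lemma with $\lambda=2\Delta$ shows that $f_{i,k}$ has conditional mean at most $1$ at that moment. Therefore
\begin{equation}\label{eq:fair}
\E[I_{i,k}(f_{i,k}-1)\mid\mathcal F_{i-1}]\le0 .
\end{equation}

Give cell $k$ weight zero until the first student $j$ with $I_{j,k}=1$. After student $i\ge j$, give it the weight $(\delta/j)^2\prod_{u\le i:\,I_{u,k}=1}f_{u,k}$. Define
\[
W_i=(\text{total weight after student }i)+2\sum_{j>i}(\delta/j)^2 .
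\]
At student $i$ the last sum releases $2(\delta/i)^2$, which pays for the at most two cells that she starts. Hence
\[
W_i-W_{i-1}\le\sum_k v_{i,k}\,I_{i,k}(f_{i,k}-1),
\]
where $v_{i,k}$ is the previous weight of $k$ if that is positive, and $(\delta/i)^2$ otherwise. Since $v_{i,k}$ is $\mathcal F_{i-1}$-measurable, (\ref{eq:fair}) shows that $W$ is a nonnegative supermartingale. It starts at $W_0=2\beta\delta^2=\epsilon/Q^2$.

Suppose the first mistake occurs for student $i$, in state $\sigma$. Then the chosen option has estimated gain at least $\theta_\sigma$, or $o^*$ has estimated gain at most $\theta_\sigma$. In either case the corresponding cell has a nonnegative sum of $Z$'s. That cell is not short, and it was started by some student $j<i$. So
\[
W_{i-1}\ge(\delta/j)^2\exp\!\big(\tfrac12\Delta^2D\log(i/\delta)\big)=(i/j)^2\ge1 .
\]
By Ville's inequality, the probability that a mistake ever occurs is at most $\epsilon/Q^2$. This proves ($ii$).

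For ($i$), put $m=D\log(n/\delta)$. We have $\Delta\le1$ (consider $|h|=0$) and $1/\delta>e$, so $m\ge4$. Exploring a cell adds a score to it, so the first $n$ students explore each cell at most $\lceil m\rceil\le5m/4$ times. A student who suffers no mistake has $\ell_i=0$ unless she explores a regular cell. If she explores a first material or the exam, she sees no more materials than under BF, and $\ell_i\le1$. Otherwise she sees at most one more, and $\ell_i\le2$. Summing over regular cells and using $Q\le Q^2/2$,
\[
nR_e(n)\le\frac{5m}4|\mathcal X|\Big(Q+|\mathcal A|\sum_{t=1}^{Q-1}\big(1+2(Q-t)\big)\Big)
\le\frac{5m}4|\mathcal X||\mathcal A|(Q+Q^2)\le2|\mathcal X||\mathcal A|Q^2m .
\]

Finally, $\ell_i\le1+c(Q-1)\le Q$ always. So ($ii$) gives $\E[R_s(n)]\le\epsilon/Q$, and adding ($i$) gives ($iii$).
\end{IEEEproof}

We return to the two conventions. First, if $c>1$, part ($ii$) is unchanged and the same proof gives ($i$) and ($iii$) with their right sides multiplied by $c$. Dependence on $c$ cannot be avoided, because eTutor tries a second material however much it costs.

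Second, the count in \cite{eTutor} charges a student to $R_e$ even if she explores after suffering a mistake. With that convention ($ii$) and ($iii$) still hold, and ($i$) holds whenever no mistake occurs. Since there are at most $2|\mathcal X||\mathcal A|Q^2$ cells, we also have $R_e(n)\le2|\mathcal X||\mathcal A|Q^2L\lceil m\rceil/n$ on every sample path, where $L\ge0$ is any upper bound on the losses $\ell_i$. This is the bound of \cite{eTutor}, which takes $L=1$ and omits the rounding.

\section{Illustrative Results}\label{sec:examples}

The following examples show that none of the three repairs can be dropped. Each has one context and satisfies Assumption~\ref{ass}. In each, the gap $\Delta_{\min}$ of \cite{eTutor} is positive and does not depend on $c$. The same is true of the second formula, $(\min_h r_h)^2$, printed there for $\Delta_{\min}$. The arguments work for any fixed $D>0$ and $\delta\in(0,1)$. We use repeatedly that only $O(\log n)$ of the first $n$ students explore, since each of them adds to a short cell.

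\begin{example}[The gap must include the cost]
Let $Q=2$, with constant feedback. The score is $0.3$ after the sequence $(1)$, a fair bit after $(1,2)$, and $0.1$ otherwise. Let $c=0.2+\gamma$ with $\gamma>0$, so that BF shows $(1)$ and every $\ell_i$ is nonnegative.

There is an $n_0$, depending only on $D$ and $\delta$, such that one of the first $n_0$ students does not explore. The first such student is shown material $1$. The cell for continuing with material $2$ then holds $N$ fair bits, where $1\le N\le n_0$. No earlier decision has used their values, so $N$ is independent of them. Take $\gamma<1/(2n_0)$. Then she is shown material $2$ whenever ones form a strict majority, which has probability at least $1/4$. Thus $\Prob(R_s(n_0)>0)\ge1/4$, and the printed part ($ii$) fails for $\epsilon<1/4$.
\end{example}

\begin{example}[The gap must hold across histories]
Let $Q=3$ and $c=0.1$. The first feedback is a fair bit $b$, and later feedbacks are $0$. The score is $0.3$ after $(1)$, $0.5$ after $(1,2)$, $0.1+0.8b$ after $(1,2,3)$, and $0.1$ otherwise. At each regular history the best gain leads by at least $0.1$. BF shows $(1,2)$ if $b=0$ and $(1,2,3)$ if $b=1$. For either $b$, every other sequence loses at least $0.1$ in value.

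The cells used after $(1,2)$ do not depend on $b$, so the exploitation decision there is fixed before $b$ is drawn. With probability at least $1/2$, each student therefore explores or receives a wrong sequence. Hence $\liminf_nR(n)\ge0.05$, and the printed part ($iii$) fails for $\epsilon<0.05$.
\end{example}

\begin{example}[The pseudocode update is biased]\label{ex:update}
Let $Q=2$ and $c=0.1$, and let the first feedback be a fair bit $b$. The score is $0.1+0.6b$ after $(1)$, $0.1+0.9b$ after $(1,2)$, and $0.3$ otherwise. Here $\Delta=0.1$. BF starts with material $1$, continues exactly when $b=1$, and has expected value $0.4$. A course that starts with material $2$ has value at most $0.2$.

Suppose that every score is also stored in the material cell of the last material shown. The cells used after $(1)$ have exact means, so exploitation there agrees with BF. The first-slot cell of material $1$ thus receives $0.7$ only from students who explore. It receives $0.1$ from every other student who starts with material $1$ and has $b=0$.

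Material $1$ is exploited first only when this cell has mean at least $0.3$. That requires at least a third of its scores to equal $0.7$, so the cell then holds $O(\log n)$ scores. Consequently only $O(\log n)$ students start with material $1$ and have $b=0$. Since $b$ is fair, the expected number who start with material $1$ is also $O(\log n)$. Hence $\liminf_nR(n)\ge0.2$, and part ($iii$) fails for this update rule when $\epsilon<0.2$.
\end{example}

\section{Conclusion}

Once the gap and the update rule are stated correctly, the three bounds for eTutor follow from one supermartingale and a count of cells. The supermartingale does not depend on the number of slots or cells. It uses only that each student starts at most two sample means, and that a score is assigned to a sample mean before the outcome being estimated is seen.

\end{document}
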